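# A Critical Hypercolumn Area for Orientation-Neutral Patchy Propagation in a Lattice Model of Primary Visual Cortex

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural field model of Liu, Sanz-Leon, and Robinson, lateral connections in the primary visual cortex are the product of two factors. An elliptic Gaussian with ranges $\sigma_x>\sigma_y$ turns with the orientation preference (OP) of the source, while a periodic patch pattern stays fixed. It is asked whether the pattern can be chosen so that all OPs send out the same total connection weight. Among even, nonnegative, locally square-integrable patterns on any lattice, a nonconstant one with this property is shown to exist if and only if the unit cell area exceeds $4\pi\sigma_x\sigma_y$. At or below this area, the weight as a function of OP determines the whole two-dimensional pattern. In the same range, and within the model's resonance approximation, no resonance at a nonzero reciprocal lattice vector oscillates at an OP-independent frequency. The published parameters lie well inside this range.

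## 1. Introduction

Neurons in the primary visual cortex (V1) respond best to edges of a particular orientation, called their orientation preference (OP). The map of OP repeats approximately across the cortex, so V1 is often idealized as a crystal whose unit cell is the hypercolumn (Bressloff and Cowan, 2002). Long-range lateral connections end in patches, and in tree shrew they extend furthest along the axis that corresponds to the OP of their source (Bosking et al., 1997).

Robinson (2006, 2007) showed that periodic patchy connections can support gamma-band resonances at reciprocal lattice vectors. Liu, Sanz-Leon, and Robinson (2018) extended this theory to two dimensions by multiplying a fixed periodic pattern by an elliptic Gaussian aligned with the source OP. Liu and Robinson (2021) later developed compact Fourier representations of the feature maps for use in such models.

This propagator has a consequence that does not appear to have been examined. An ellipse that lies along a row of patches collects a different weight from one that lies across the rows, so the lattice favors some orientations. Liu et al. (2018) used the simplest cosine pattern. One might expect that another lattice, or a suitable choice of the infinitely many higher harmonics, would remove the bias. We ask when this is possible.

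The closest mathematical work concerns lattices of coherent states, whose completeness changes at a critical cell area (Bargmann et al., 1971; Perelomov, 1971). Perelomov also found the linear relation that holds at that area, and our example is built from it. That theory tests a lattice sequence against a two-parameter family of displaced Gaussians, whereas only rotations about one point are available here. Work on Gaussian lattice sums, such as that of Bétermin et al. (2021), addresses which lattice is optimal, rather than whether the sums determine their coefficients.

In this paper, we prove that a nonconstant, even, locally square-integrable pattern can remove the bias exactly when the hypercolumn is larger than the envelope's two-standard-deviation ellipse, whose area is $4\pi\sigma_x\sigma_y$. Section 2 describes the model. Section 3 proves the main step, a uniqueness theorem for sums of rotated Gaussians that includes the critical case. It is applied to patchy propagation in Sec. 4 and to gamma resonances in Sec. 5. Section 6 evaluates the effect for experimentally based parameters, and Sec. 7 summarizes the results.

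## 2. Theory

### 2.1 Patchy Propagator

Let the hypercolumns form a planar lattice $\Lambda$ with cell area $S$. The reciprocal lattice $\Lambda^*$ has cell area $4\pi^2/S$. By a *pattern* we mean a $\Lambda$-periodic function
$$P(r)=\sum_{K\in\Lambda^*}p_Ke^{iK\cdot r}$$
that is even, nonnegative, square integrable on a cell, and normalized by $p_0=1$. The pattern $P=1$ is called *flat*. Evenness means that two cells with equal OP are connected with equal strength in both directions.

A source with OP $\phi\in[0,\pi)$ projects to displacement $r$ with strength
$$G_\phi(r)=g_\phi(r)P(r),\qquad g_\phi(r)=\frac{1}{2\pi\sigma_x\sigma_y}\exp\left[-\frac12\left(\frac{r_\parallel^2}{\sigma_x^2}+\frac{r_\perp^2}{\sigma_y^2}\right)\right].\tag{1}$$
The subscripts denote components along and across the direction $\phi$, and $\sigma_x>\sigma_y>0$ throughout. Liu et al. (2018) took a square lattice of side $a$ and
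$$P(x,y)=[1+\cos(2\pi x/a)][1+\cos(2\pi y/a)].\tag{2}$$

The Fourier coefficients of the propagator are the real numbers
$$c_K(\phi)=\int g_\phi(r)P(r)\cos(K\cdot r)\,d^2r=\sum_{Q\in\Lambda^*}p_{K+Q}\,e^{-(\sigma_x^2Q_\parallel^2+\sigma_y^2Q_\perp^2)/2}.\tag{3}$$
In particular, $c_0(\phi)$ is the total weight leaving a source with OP $\phi$, whatever the layout of the OP map. We call a pattern *neutral* if $c_0$ is independent of $\phi$.

### 2.2 Resonances

Liu et al. (2018) evaluate $c_K$ at the OP of the source and retain the dominant term of the propagator near each $K$. At wave vector $K$, their resonance condition is
$$G_{em}c_K(\phi)=\left[\left(1-\frac{i\omega}{\alpha}\right)\left(1-\frac{i\omega}{\beta}\right)-\frac{G_{ei}}{1+|K|^2r_{ei}^2}\right]\left(1-\frac{i\omega}{\gamma}\right)^2.\tag{4}$$
Here $\alpha,\beta>0$ are synaptodendritic rates, $\gamma>0$ is the axonal damping rate, $r_{ei}$ is the inhibitory range, and $G_{em}\ne0$ and $G_{ei}$ are real gains. We adopt this approximation as the definition of a resonance. It is needed only for statements about frequencies.

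## 3. Sums of Rotated Gaussians

Let $\Gamma$ be a lattice with cell area $V$, and let $v_1\neq v_2$ be positive. For a bounded sequence $b$ on $\Gamma$, define
$$\Theta_b(\phi)=\sum_{K\in\Gamma}b_K\,e^{-(v_1K_\parallel^2+v_2K_\perp^2)/2}.\tag{5}$$
We call $b$ *null* if $\Theta_b\equiv0$. The series converges uniformly in a complex strip about the real $\phi$ axis. Hence $\Theta_b$ is analytic and periodic, and $b$ is null as soon as $\Theta_b$ has infinitely many zeros in $[0,\pi)$.

**Theorem 1.** *Let $b$ be null, with $b_{-K}=b_K$. Then $b=0$ in each of the following cases:*

*(a) $V\sqrt{v_1v_2}=\pi$ and $b$ is square summable;*

*(b) $V\sqrt{v_1v_2}>\pi$ and $b$ is bounded.*

Case (b) reduces to case (a). Subtract a suitable $u>0$ from both $v_1$ and $v_2$ and multiply $b_K$ by $e^{-u|K|^2/2}$, which leaves $\Theta_b$ unchanged.

The rest of this section proves (a). We attach to each null sequence a field with one pole for each nonzero coefficient. The winding number of this field at large distances will show that none of the poles of a certain reference field can be cancelled.

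Taking real and imaginary parts, we may assume that all sequences are real. After rescaling, and shifting $\phi$ by $\pi/2$ if necessary, we have $V=\pi$, $v_1v_2=1$, and $v_1>v_2$. We identify the plane with $\mathbb C$ and set
$$A=\frac{v_1+v_2}{2},\qquad B=\frac{v_1-v_2}{2},\qquad L=\frac{A+1}{B}>1.\tag{6}$$
Then $A^2-B^2=1$ and $1/L=(A-1)/B$.

### 3.1 A Reference Null Sequence

On any lattice $\Gamma'$, let $\epsilon_\ell=1$ for $\ell\in2\Gamma'$ and $\epsilon_\ell=-1$ otherwise. We use the following classical facts (Whittaker and Watson, 1927, Ch. 20; Perelomov, 1971). If $\Gamma'$ has cell area $\pi t$, its Weierstrass sigma function, multiplied by a suitable factor $e^{\nu w^2}$, is an odd entire function $Z_{\Gamma'}(w)$. It has simple zeros exactly on $\Gamma'$, derivative 1 at the origin, and
$$Z_{\Gamma'}(w+\ell)=\epsilon_\ell\,Z_{\Gamma'}(w)\,e^{\bar\ell(w+\ell/2)/t},\qquad \ell\in\Gamma'.\tag{7}$$
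It depends continuously on the lattice, and $Z_{c\Gamma'}(cw)=cZ_{\Gamma'}(w)$ for $c\neq0$. By Eq. (7), $|Z_{\Gamma'}(w)|e^{-|w|^2/2t}$ is periodic and $Z_{\Gamma'}'(\ell)=\epsilon_\ell e^{|\ell|^2/2t}$.

We also need contours that avoid a given lattice. Fix $\delta>0$ smaller than half its minimum spacing. Let $\mathcal C_R$ be the boundary of the union of the open disk of radius $R$ about the origin with those open $\delta$-disks about lattice points that meet it. This is a simple closed curve of length $O(R)$. It stays at distance at least $R$ from the origin and at least $\delta$ from the lattice.

The integral of $1/Z_{\Gamma'}$ over these contours tends to zero, so its residues sum to zero. For $t=1$, this is Perelomov's identity
$$\sum_{\ell\in\Gamma'}\epsilon_\ell\,e^{-|\ell|^2/2}=0.\tag{8}$$
The lattice $\{\sqrt{v_1}K_\parallel+i\sqrt{v_2}K_\perp:K\in\Gamma\}$ has cell area $\pi$ for every $\phi$. Hence $\epsilon$ is a null sequence on $\Gamma$. In particular, square summability cannot be replaced by boundedness in Theorem 1(a).

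### 3.2 Field of a Null Sequence

Let $b$ be any real, even, bounded null sequence, and write
$$z_K=\tfrac12BK^2,\qquad d_K=b_Ke^{-A|K|^2/2},\qquad E(z,\lambda)=e^{(\lambda z+\bar z/\lambda)/2}.$$
Then $\Theta_b(\phi)=\sum_Kd_KE(-z_K,e^{-2i\phi})$. We have $|E(z,\lambda)|\le\exp[|z|(|\lambda|+|\lambda|^{-1})/2]$ and $L+1/L=2A/B$. The series is therefore holomorphic in the annulus $1/L<|\lambda|<L$, and so
$$\sum_Kd_KE(-z_K,\lambda)=0,\qquad 1/L<|\lambda|<L.\tag{9}$$

Let $\mathsf K_0$ and $\mathsf K_1$ be the modified Bessel functions of the second kind, and put
$$M_0(z)=2(1+2\partial_z)\mathsf K_0(|z|)=2\mathsf K_0(|z|)-2\frac{\bar z}{|z|}\mathsf K_1(|z|).$$
The field of $b$ is
$$F(z)=\sum_Kd_KM_0(z-z_K).\tag{10}$$
Away from the points $z_K$ with $b_K\neq0$, this series converges locally uniformly with all its derivatives. Since $\nabla^2\mathsf K_0=\mathsf K_0$ and the $d_K$ are real,
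$$2\partial_{\bar z}F=\overline F.\tag{11}$$
Thus $F$ is pseudoanalytic (Vekua, 1962). Kenig et al. (2015) used a related first-order reduction to limit the decay of solutions of planar Schrödinger equations.

We need only the argument principle for $F$, which can be checked directly. Equation (11) gives $\nabla^2F=F$, so $F$ is real analytic away from its singularities. Suppose $F\not\equiv0$. At a zero $z_*$, Eq. (11) shows that $\partial_{\bar z}$ annihilates the lowest nonzero homogeneous Taylor term. This term is therefore a multiple of $(z-z_*)^m$ with $m\ge1$, so every zero is isolated and has positive index.

Near the origin, $M_0(z)=-2/z+O(\log(1/|z|))$. The only coincidences among the sources are $z_K=z_{-K}$, and these have equal coefficients. Hence $F$ has a pole of index $-1$ at $z_K$ whenever $b_K\ne0$.

Now consider the function $k\mapsto F(Bk^2/2)$. It has index $-1$ at each nonzero lattice point with $b_K\neq0$, and index $-2$ at the origin if $b_0\ne0$. Suppose it does not vanish on the contour $\mathcal C_R$ for $\Gamma$, and let $n_R$ be the number of lattice points enclosed. Summing the indices gives
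$$\operatorname{wind}_{\mathcal C_R}F(Bk^2/2)\ \ge\ -(n_R+1).\tag{12}$$
*The inequality is strict if $b_K=0$ at any enclosed lattice point.*

### 3.3 Far Field

The terms of Eq. (10) cancel heavily at large $z$. To expose this, we use a Green function with a complex wave vector, in the manner of Faddeev (1965). For $z\ne0$ and $j=0,\pm1$, let
$$H_j(z,\lambda)=\int_\lambda^\infty\mu^{j-1}E(z,\mu)\,d\mu,\qquad M=H_1+H_0+\overline{H_0+H_{-1}}.\tag{13}$$
All three integrals follow the same path, which avoids $0$ and tends to infinity in the direction of $-\bar z$.

On the unit circle, $E$ is real and $d\mu/\mu$ is imaginary, so an arc of that circle contributes nothing to $M$. Hence $M$ does not depend on the path. For $|\lambda|=1$, we may integrate along $\mu=-(\bar z/|z|)e^s$ with $s\geq0$, where $E=e^{-|z|\cosh s}$. This gives $M(z,\lambda)=M_0(z)$.

For $1<|\lambda|<L$, the kernels $M$ and $M_0$ differ by integrals along the radial segment from $\lambda/|\lambda|$ to $\lambda$. These cancel on summation over $K$, by Eq. (9) and the identity $E(z-z_K,\mu)=E(z,\mu)E(-z_K,\mu)$. Therefore
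$$F(z)=\sum_Kd_KM(z-z_K,\lambda).\tag{14}$$

We next show that, for a suitable path, and uniformly for $|z|\ge1$ and $\sqrt L\le|\lambda|\le L$,
$$H_j(z,\lambda)=-\frac{2\lambda^jE(z,\lambda)}{\lambda z-\bar z/\lambda}\left[1+O(|z|^{-1})\right].\tag{15}$$
Put $v=\mu z/|z|$ and $w=(v+1/v)/2$, so that $E=e^{|z|w}$. The region $|v|>1$ maps conformally onto the complement of the slit $[-1,1]$, and the starting point $w_0$ stays in a compact set away from the slit. Take the path $w=w_0-s$, following the upper side of the slit if it is met. Then
$$H_j=-E(z,\lambda)\int_0^\infty e^{-|z|s}\,\frac{2\mu^j}{v-1/v}\,ds.$$
On a fixed interval $0\le s\le s_0$, the fraction equals its initial value plus $O(s)$. Since $|v-1/v|=2|w^2-1|^{1/2}$, it is everywhere bounded by a constant times
$$1+|\operatorname{Re}w-1|^{-1/2}+|\operatorname{Re}w+1|^{-1/2}.$$
The range $s>s_0$ thus contributes $O(e^{-s_0|z|})$ to the integral, which proves Eq. (15).

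Now take $k=\rho e^{i\vartheta}\in\mathcal C_R$ and $z=Bk^2/2$. For each $K\in\Gamma$, write
$$K=(\xi+i\eta)e^{i\vartheta},\qquad \ell=\xi+iA\eta,\qquad D_K=\min(|k-K|,|k+K|).$$
We have $|k^2-K^2|\ge\rho D_K\geq R\delta$, so $|z-z_K|\ge1$ for large $R$. Also $D_K\ge\max(\delta,\big||\xi|-\rho\big|)$, and each unit square contains a bounded number of lattice points. Consequently
$$\sum_K(1+\eta^2)e^{-A\eta^2}D_K^{-2}=O(1),\tag{16}$$
uniformly in $k$ and $R$.

In Eq. (14), choose $\lambda=-te^{-2i\vartheta}$ and let $t\uparrow L$. Here $|E(-z_K,\lambda)|\le e^{A\xi^2/2}$. For fixed $k$, Eq. (15) bounds the terms by a constant times the summable sequence $e^{-A\eta^2/2}/(1+|K|^2)$. By dominated convergence, Eq. (14) also holds at
$$\lambda=-Le^{-2i\vartheta},$$
which is the value used from now on. Direct substitution gives
$$d_KE(z-z_K,\lambda)=e^{-A\rho^2/2}\,b_Ke^{i\eta\ell},\qquad |e^{i\eta\ell}|=e^{-A\eta^2},$$
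$$\lambda(z-z_K)-\overline{(z-z_K)}/\lambda=-(\rho^2-\ell^2-B^2\eta^2).$$
The last expression has modulus at least $(L-1/L)|z-z_K|=|k^2-K^2|\ge\rho D_K$. Since $A\ge1$, we also have $|\rho^2-\ell^2|\ge|k^2-K^2|\geq\rho D_K$.

Dropping both $B^2\eta^2$ and the error in Eq. (15) therefore changes the $K$th term by at most a constant times
$$e^{-A\rho^2/2}(1+\eta^2)e^{-A\eta^2}(\rho D_K)^{-2}.$$
Summing with Eq. (16), we obtain, uniformly on $\mathcal C_R$,
$$F(Bk^2/2)=\frac{2}{\rho}e^{-A\rho^2/2}\left[X+\overline{X/\lambda}+O(1/R)\right],\qquad X=(\lambda+1)T_b(k),\tag{17}$$
where
$$T_b(k)=\sum_Kb_K\frac{\rho\,e^{i\eta\ell}}{\rho^2-\ell^2}.$$

If $b$ is square summable, then $T_b\to0$ uniformly on $\mathcal C_R$ as $R\to\infty$. This is clear for finitely supported $b$. The general case follows by approximation, since Eq. (16) and the Cauchy–Schwarz inequality give $|T_b|\le C\|b\|_2$.

### 3.4 Winding Number

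For the reference sequence, $T_\epsilon$ can be summed exactly. Let $\Gamma_{\vartheta,t}=\{\xi+it\eta:K\in\Gamma\}$, which has cell area $\pi t$, and set
$$\Psi(w)=e^{w^2/2A}/Z_{\Gamma_{\vartheta,A}}(w).$$
By Sec. 3.1, $\Psi$ is odd and is bounded on the contours that avoid $\Gamma_{\vartheta,A}$. Its residue at $\ell$ is $\epsilon_Ke^{(\ell^2-|\ell|^2)/2A}=\epsilon_Ke^{i\eta\ell}$. The integral of $\rho\Psi(w)/(\rho^2-w^2)$ over expanding contours tends to zero, and its residues at $\pm\rho$ sum to $-\Psi(\rho)$. Hence
$$T_\epsilon(k)=\frac{e^{\rho^2/2A}}{Z_{\Gamma_{\vartheta,A}}(\rho)}.\tag{18}$$

Equation (18) has two consequences. First, $|T_\epsilon|$ has a positive lower bound independent of $k$ and $R$. Its reciprocal is a value of the periodic function $|Z_{\Gamma_{\vartheta,A}}(w)|e^{-|w|^2/2A}$, and these lattices form a compact family.

Second, $T_\epsilon$ has winding number $1-n_R$ on $\mathcal C_R$. To see this, lower $t$ from $A$ to 1 in $Z_{\Gamma_{\vartheta,t}}(\rho)$. No zero occurs, because $\rho\in\Gamma_{\vartheta,t}$ would imply $k\in\Gamma$. At $t=1$ the function equals $e^{-i\vartheta}Z_\Gamma(k)$, whose winding number is $n_R-1$.

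We can now finish the proof. Suppose $b$ is real, even, null, and square summable, with $b_{K_*}\ne0$. The sequence
$$b'=\epsilon-(\epsilon_{K_*}/b_{K_*})\,b$$
is real, even, bounded, and null, and it vanishes at $K_*$. We have $T_{b'}=T_\epsilon+o(1)$ on $\mathcal C_R$. Also, $\lambda+1$ has modulus at least $L-1$ and winding number $-2$. For large $R$, the function $X$ belonging to $b'$ is therefore bounded away from zero and has winding number $-(n_R+1)$.

Since $|X/\lambda|=|X|/L$, the other terms in the bracket of Eq. (17) are together smaller than $|X|$ for large $R$. The field of $b'$ is thus nonzero on $\mathcal C_R$ and also has winding number $-(n_R+1)$. But once $\mathcal C_R$ encloses $K_*$, the inequality (12) is strict. This contradiction proves Theorem 1. ∎

## 4. Patchy Propagation

### 4.1 Critical Hypercolumn Area

**Theorem 2.** *Fix any lattice $\Lambda$ with cell area $S$, and consider patterns as defined in Sec. 2.1.*

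*(a) If $S\le4\pi\sigma_x\sigma_y$, the values of $c_0$ at any infinite set of OPs determine the pattern, and only the flat pattern is neutral.*

*(b) If $S>4\pi\sigma_x\sigma_y$, define $u>0$ by $(\sigma_x^2+u)(\sigma_y^2+u)=(S/4\pi)^2$. For all sufficiently small $\kappa>0$,*
$$P(r)=1-\kappa\sum_{K\in\Lambda^*\setminus\{0\}}\epsilon_Ke^{-u|K|^2/2}e^{iK\cdot r}\tag{19}$$
*is a smooth, positive, nonflat, neutral pattern. Every nonflat neutral pattern satisfies*
$$\sum_K|p_K|^2e^{u|K|^2}=\infty.\tag{20}$$

*Proof.* Take $\Gamma=\Lambda^*$ and $(v_1,v_2)=(\sigma_x^2,\sigma_y^2)$. Then $c_0=\Theta_p$, and the condition $V\sqrt{v_1v_2}\ge\pi$ becomes $S\le4\pi\sigma_x\sigma_y$. The coefficients $p_K$ are even and square summable. Part (a) follows by applying Theorem 1 to the difference of two patterns, and to $p_K-C\delta_{K0}$ when $c_0\equiv C$.

For (b), take $(v_1,v_2)=(\sigma_x^2+u,\sigma_y^2+u)$, so that $V\sqrt{v_1v_2}=\pi$. The sequence $\epsilon$ is then null and $\epsilon_0=1$, so the pattern (19) has $c_0\equiv1+\kappa$. Its series converges absolutely with all derivatives, so it is smooth, and it is positive for small $\kappa$. Finally, suppose a pattern has $c_0\equiv C$ and the sum in Eq. (20) is finite. Theorem 1(a), applied to $(p_K-C\delta_{K0})e^{u|K|^2/2}$, shows that it is flat. ∎

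Equation (20) shows that the Gaussian decay rate of the harmonics in Eq. (19) is the fastest possible.

Theorem 1 also restricts nearly neutral patterns when $S<4\pi\sigma_x\sigma_y$. If $\max c_0-\min c_0\to0$ along a sequence of patterns, then $p_K\to0$ for each $K\ne0$. Indeed, $|p_K|\le1$, so every subsequence has a further subsequence that converges coefficientwise. The limit is bounded and has constant $\Theta_p$ by dominated convergence, so Theorem 1(b) applies.

### 4.2 Round Patches

By Poisson summation, the pattern (19) is a constant plus round Gaussian spots of variance $u$ centered on $\Lambda/2$. Each hypercolumn contains one peak, on $\Lambda$, and three troughs of equal and opposite weight. The next result shows that four is the least possible number for patterns of this form.

**Corollary.** *Let $\Lambda'$ be a lattice containing $\Lambda$ with index $n$. Suppose a nonflat neutral pattern is a constant plus round Gaussians of common variance $h>0$ centered on $\Lambda'$, with real, even, $\Lambda$-periodic weights. Then*
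$$4\pi\Sigma\le S\le n\pi\Sigma,\qquad \Sigma=\sqrt{(\sigma_x^2+h)(\sigma_y^2+h)}.\tag{21}$$
*In particular, $n\ge4$.*

*Proof.* The sequence $p_Ke^{h|K|^2/2}$ is bounded. If $S<4\pi\Sigma$, Theorem 1(b) on $\Lambda^*$, with $(v_1,v_2)=(\sigma_x^2+h,\sigma_y^2+h)$, shows that $P$ is flat.

Alternatively, integrate spot by spot in Eq. (3). Up to an additive constant and a positive factor, $c_0$ is then the sum (5) over $\Lambda'$, with the weights as coefficients and
$$(v_1,v_2)=\left((\sigma_x^2+h)^{-1},(\sigma_y^2+h)^{-1}\right).$$
The cell area is now $S/n$. If $S>n\pi\Sigma$, Theorem 1(b) shows that all weights vanish except possibly the one at the origin. By periodicity that one also vanishes, so $P$ is flat. ∎

Thus one round Gaussian patch per hypercolumn, centered on $\Lambda$, is never neutral, for any lattice, patch width, or elliptic envelope.

## 5. Orientation Dependence of the Gamma Resonances

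**Theorem 3.** *Consider patterns as defined in Sec. 2.1, on a fixed lattice with cell area $S$.*

*(a) If $S\le4\pi\sigma_x\sigma_y$, then $c_K$ is nonconstant for every $K\in\Lambda^*\setminus\{0\}$. The values of any one $c_K$ at infinitely many OPs determine the pattern.*

*(b) For any $S$, at least one $c_K$ with $K\neq0$ is nonconstant.*

*(c) If $c_K$ is nonconstant and $\Omega>0$, then Eq. (4) has a root with $\operatorname{Re}\omega=\Omega$ for only finitely many OPs.*

*Proof.* (a) By Eq. (3), $c_K$ is the sum (5) formed from the Fourier coefficients of $P(r)\cos(K\cdot r)$. This product is even and square integrable on a cell. Theorem 1 shows that $c_K$ determines it, and hence determines $P$ almost everywhere. If $c_K$ were constant, the product would be constant. Since $P\ge0$ and the cosine takes both signs, that constant would be zero, contradicting $p_0=1$.

(b) Let $\tilde g_\phi(r)=\sum_{x\in\Lambda}g_\phi(r+x)$. The Fourier coefficients of $P\tilde g_\phi$ are $c_K(\phi)/S$. If all those with $K\neq0$ were constant, $P\,\partial_\phi\tilde g_\phi$ would be independent of $r$. The function $\partial_\phi\tilde g_\phi$ is real analytic and has mean zero. It is not identically zero, since its Fourier coefficient at $K$ is nonzero whenever $K_\parallel K_\perp\neq0$. It therefore takes both signs and vanishes only on a set of measure zero. Again $P=0$, a contradiction.

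(c) The right side of Eq. (4) is a real quartic $D(s)$ in $s=-i\omega$. A root with $\operatorname{Re}\omega=\Omega$ has $s=x-i\Omega$, with $x$ real and $\operatorname{Im}D(x-i\Omega)=0$. This is a cubic equation in $x$ with leading coefficient $-4\Omega/(\alpha\beta\gamma^2)\ne0$. At most three values of $c_K$ are therefore possible. A nonconstant periodic analytic function takes each of them only finitely often in a period. ∎

Through Eq. (4), a complex resonance frequency determines $c_K$. At or below the critical area, the OP tuning of the frequency and damping of a single resonance therefore encodes the entire pattern, given the other model parameters.

## 6. Comparison Between Theory and Experiment

Liu et al. (2018) used $a=2$ mm and chose $\sigma_x=2.6$ mm and $\sigma_y=0.7$ mm to match the measurements of Bosking et al. (1997). Then $S=4$ mm², whereas the critical area is 22.9 mm². Square hypercolumns would have to be more than about 4.8 mm wide to admit a nonflat neutral pattern.

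The bias can also be bounded for every pattern on this 2 mm lattice. Label the reciprocal lattice vectors by $m\in\mathbb Z^2$. The Gaussian factor in Eq. (3) is
$$q^{|m|^2}e^{-\chi m_\parallel^2},\qquad q=e^{-2\pi^2\sigma_y^2/a^2}\approx0.0891,\qquad \chi=\frac{2\pi^2(\sigma_x^2-\sigma_y^2)}{a^2}\approx30.94.$$
Since $|p_m|\le1$, the terms with $|m|^2\ge5$ contribute less than $5\times10^{-5}$ to $c_0$ at any OP. At $0^\circ$, the other terms differ from $1+2qp_{(0,1)}$ by less than $1.3\times10^{-4}$. At $30^\circ$, they differ from 1 by less than $3.4\times10^{-4}$. Hence
$$\left|c_0(0^\circ)-c_0(30^\circ)-2q\,p_{(0,1)}\right|<6\times10^{-4}.\tag{22}$$
The cosine pattern (2) has $p_{(0,1)}=1/2$, which gives a bias of about 9%. By Eq. (22), no choice of the other harmonics changes this appreciably. Table 1 shows that the gain of a lowest resonance varies by about 18%.

| OP | $0^\circ$ | $30^\circ$ | $45^\circ$ | $90^\circ$ |
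|---|---|---|---|---|
| $c_0$ | 1.089 | 1.000 | 1.004 | 1.089 |
| $c_{(1,0)}$ | 0.545 | 0.500 | 0.504 | 0.589 |

*Table 1: Coefficients from Eq. (3) for the pattern (2) with the published parameters.*

In macaque V1, the orientation tuning of gamma power need not follow that of local spiking (Berens et al., 2008), and it can be shared by sites millimeters apart (Jia et al., 2011). The lattice bias is likewise common to all hypercolumns, but this is only a qualitative resemblance.

Liu et al. (2018) reported correlation frequencies of about 50, 55, and 64 Hz at OPs of $0^\circ$, $45^\circ$, and $90^\circ$, using different placements of sources and measurement points. We do not attribute these numbers to the bias. Their pattern has fourfold symmetry, so Eq. (4) has the same set of resonances at $0^\circ$ and $90^\circ$.

## 7. Summary and Conclusion

We have determined when an elliptic Gaussian envelope and an even, nonnegative, locally square-integrable periodic pattern can give all orientations the same total connection weight. The main results are:

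(i) On any lattice, a nonflat neutral pattern exists if and only if the hypercolumn area exceeds $4\pi\sigma_x\sigma_y$.

(ii) At or below this area, the OP tuning of the total weight, or of any one coefficient $c_K$, determines the two-dimensional pattern.

(iii) Above this area, Eq. (19) gives an explicit neutral pattern. Its harmonics have the fastest possible Gaussian decay rate. Its four spots per cell are the fewest possible for round Gaussian spots of equal width on a refinement of the lattice.

(iv) Within the approximation (4), and at or below the critical area, no resonance with $K\ne0$ oscillates at an OP-independent frequency. At any area, this holds for at least one such resonance.

Overall, at the published parameter values the orientation bias belongs to the crystalline model itself, and no other lattice shape or nonflat pattern removes it exactly.

The threshold is proved sharp for the total weight only, and an individual resonance may have a larger one. The uniqueness results also concern exact data, since high harmonics enter Eq. (3) with very small factors. Natural next steps are to find the thresholds for individual resonances and to treat irregular patch layouts and non-Gaussian envelopes.
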